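# Optimal Clustering for FedCluster: Sharp Heterogeneity Bounds via Proximal Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of FedCluster depends on how far the loss of each cluster is from the global loss. We determine how small the best clustering can make this discrepancy when the device losses are convex and the dimension $d$ is fixed. For gradients, we give matching bounds that pass through three regimes as the smoothness constant grows. They identify the point at which optimized clusters stop improving on the variance of random ones. Loss values can be balanced with no smoothness at all: for $d\ge4$, the optimal uniform error with $m$ devices per cluster is of order $m^{-1/2-3/(2d)}$, whereas random clustering incurs $m^{-1/2}$. The same argument sparsifies every sum of seminorms on $\mathbb R^D$ to $O_D(\varepsilon^{-2(D-1)/(D+2)})$ terms. This bound is optimal and extends the zonotope theorem of Matoušek and Siegel from segments to arbitrary symmetric convex summands.

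## I. Introduction

In federated learning, a server trains a model by averaging updates that many devices compute on their own data [1]. The FedCluster framework of Chen, Chen, Zhou and Kailkhura [2] divides the devices into $M$ clusters and lets the clusters update the model in turn. A round then contains $M$ global updates at no extra cost to any device.

Each update follows the loss of a single cluster. The guarantee in [2] therefore involves the cluster-level heterogeneity $H_{\rm cluster}$, the largest variance of the cluster gradients over all models. Its authors note that a clustering which minimizes $H_{\rm cluster}$ would improve their bound. They do not ask what the minimum is.

In this paper we ask: **how homogeneous can the clusters be made?** At one fixed model this is a classical vector balancing problem, and in fixed dimension an error of $O(1/m)$ is attainable with clusters of size $m$. A clustering, however, must serve all models at once, and it cannot split the data of a device. The objects to be balanced are entire convex functions.

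### A. Our Contributions

We determine the optimal worst-case gradient heterogeneity of smooth convex losses, up to factors that depend only on $d$ (Theorem 1). With $\kappa$ the normalized smoothness constant, the answer changes form at $\kappa=m^{1/d}$ and at $\kappa=m^{2/(d-1)}$. Past the second threshold, no clustering improves on the order $1/m$.

We also determine the optimal heterogeneity of loss values (Theorem 2). It stays polynomially below that of random clustering even for nonsmooth losses. This gives a convergence guarantee for FedCluster under an arbitrary activation order (Theorem 3), and optimal sparsification bounds for sums of convex functions and of seminorms (Theorem 4).

The upper bounds use nets in the variable $w+\nabla F(w)$, where $F$ is the *average* of the losses being balanced. Convexity makes one such net accurate for all the individual losses in mean square.

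### B. Related Work

Cyclic participation with given groups is analyzed in [2]–[4]. Clusters have been designed to reduce sampling variance [5], [6] and to match label distributions [7]. Vector balancing has been used to order training examples [8]. These works do not determine the best heterogeneity that is attainable uniformly over models.

We use Spencer's partial coloring method [9] in the form of Lovett and Meka [10]. Its combination with chaining follows Matoušek [11], and recursive splitting follows [12]. Karnin and Liberty [13] relate the discrepancy of loss classes to coresets.

The closest results concern *ridge* functions. A sum of terms $|\langle a_i,w\rangle|$ on $\mathbb R^D$ can be approximated with $O_D(\varepsilon^{-2(D-1)/(D+2)})$ terms. This is due to Bourgain and Lindenstrauss [14] up to logarithms, to Matoušek [15] for $D\ge5$, and to Siegel [16] in all dimensions. It is optimal by [17]. Powers and hinge losses are treated in [18]. For general seminorms, Jambulapati, Lee, Liu and Sidford [19] obtain $\tilde O(D\varepsilon^{-2})$ terms. To our knowledge, the sharp exponent was not known for general seminorms or general convex losses.

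Our change of variable is Minty's parametrization [20]. Dudley [21] used its geometric analogue to approximate a single convex body. The nonnegativity of Bregman divergences was exploited for concentration in [22]. Our lower bounds combine the Fourier method of discrepancy theory [23] with Feldman's construction on spherical caps [24].

## II. Cluster-Level Heterogeneity in FedCluster

There are $n=mM$ devices with equal weights and losses $f_1,\dots,f_n$, where $M\ge2$. For a set $S$ of devices, let $f_S=|S|^{-1}\sum_{k\in S}f_k$, and let $f$ be the average of all the losses. A *clustering* is a partition into sets $S_1,\dots,S_M$ of size $m$.

In one cycle of FedCluster, each device of the active cluster takes $E$ local steps from the server model, and the server averages the results. A round has $M$ cycles.

Let $B$ be the ball of radius $R$ about the origin of $\mathbb R^d$. We measure a clustering by

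$$H_{\rm cluster}=\sup_{w\in B}\frac1M\sum_{K=1}^M\|\nabla f_{S_K}(w)-\nabla f(w)\|^2,$$

$$H_{\max}=\max_K\sup_{w\in B}\|\nabla f_{S_K}(w)-\nabla f(w)\|^2,$$

$$\Gamma=\max_K\sup_{w,w'\in B}\big[(f_{S_K}-f)(w)-(f_{S_K}-f)(w')\big].$$

The first is the measure of [2] and the second is that of [3], both restricted to $B$. Proposition 1 shows that some restriction is necessary. We always have $H_{\rm cluster}\le H_{\max}\le MH_{\rm cluster}$ and $\Gamma\le2R\sqrt{H_{\max}}$.

**Comparison with random clustering.** For a uniformly random cluster $S$ and a fixed $w$,

$$\mathbb E\|\nabla f_S(w)-\nabla f(w)\|^2=\frac{n-m}{m(n-1)}\cdot\frac1n\sum_k\|\nabla f_k(w)-\nabla f(w)\|^2 .$$

Already for the linear losses $\pm Gw_1$, a random clustering has expected $H_{\rm cluster}$ of order $G^2/m$ and expected $\Gamma$ of order at least $GR/\sqrt m$.

## III. Analysis of Optimal Clustering

### A. Problem Formulation and Algorithm

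**Assumption 1.** Every $f_k:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth, and $\kappa:=LR/G\ge1$. In statements about loss values we allow $L=\infty$, meaning that no smoothness is required.

For each of the three measures, a star denotes its minimax value. For example,

$$\Gamma^*=\sup_{f_1,\dots,f_n}\ \min_{S_1,\dots,S_M}\Gamma ,$$

where the supremum is over losses that satisfy Assumption 1. The clustering may thus depend on the losses. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$.

The upper bounds are attained by the following procedure.

> **Algorithm 1 (Balanced clustering).** The input is a set $A$ of $jm$ devices.
>
> 1. If $j=1$, output $A$ as a cluster and stop.
> 2. Give every device of $A$ the fractional label $\lfloor j/2\rfloor/j$.
> 3. Repeatedly apply Lemma 4 to round half of the fractional labels to $0$ or $1$, keeping their sum. Round the last $O_d(1)$ labels in any way that keeps the sum.
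> 4. Recurse on the two label classes.

### B. Heterogeneity Results

Define

$$h(m)=\min\left\{\frac{\kappa}{m^{2/d}},\ \Big(\frac{\kappa^{d-1}}{m^2}\Big)^{\frac1{d+1}},\ \log\Big(2+\frac{\kappa^{d-1}}{m^2}\Big)\right\}.\tag{1}$$

**Theorem 1 (Gradients).** Let $d\ge3$ and $1\le\kappa<\infty$. For all $m\ge1$ and $M\ge2$,

$$H^*_{\max}\asymp G^2\min\Big\{1,\frac{h(m)}m\Big\},\qquad H^*_{\rm cluster}\gtrsim G^2\,\frac{\min\{1,h(m)\}}m .$$

In particular, $H^*_{\rm cluster}\asymp H^*_{\max}\asymp G^2h(m)/m$ whenever $\kappa\le m^{2/(d-1)}$.

The three regimes are as follows.

| Smoothness | Order of $h(m)$ |
|---|---|
| $1\le\kappa\le m^{1/d}$ | $\kappa\,m^{-2/d}$ |
| $m^{1/d}\le\kappa\le m^{2/(d-1)}$ | $(\kappa^{d-1}/m^2)^{1/(d+1)}$ |
| $\kappa\ge m^{2/(d-1)}$ | $\log(2+\kappa^{d-1}/m^2)$ |

Hence a clustering with $H_{\rm cluster}=o(G^2/m)$ can be guaranteed exactly when $\kappa=o(m^{2/(d-1)})$. For comparison, chaining over Euclidean nets, which ignores convexity, gives $\kappa^2m^{-2/d}$ in place of $h(m)$. That bound shows no gain beyond $\kappa=m^{1/d}$.

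The obstruction in the last regime holds uniformly in the dimension.

**Proposition 1.** Let $d\ge2$, $\kappa\ge4$ and $b=(\kappa/4)^{(d-1)/2}$. There are absolute constants $c,C>0$ such that $b\ge Cm$ implies

$$H^*_{\max}\ge cG^2\min\{1,\ m^{-1}\log(b/m)\}.$$

If $b\ge2^n$, then $H^*_{\rm cluster}\ge2G^2/9$.

Taking $R$ large shows that, with the supremum over all of $\mathbb R^d$ as in [2], every clustering can have $H_{\rm cluster}\ge2G^2/9$. This happens even for smooth convex losses in the plane. Loss values behave much better.

**Theorem 2 (Loss values).** Let $m\ge1$ and $M\ge2$. If $d\ge4$ and $m^{1/d}\le\kappa\le\infty$, then

$$\Gamma^*\asymp GR\,m^{-\frac12-\frac3{2d}}.$$

If $d\ge5$ and $1\le\kappa\le m^{1/d}$, then

$$\Gamma^*\asymp GR\sqrt\kappa\;m^{-\frac12-\frac2d}.$$

The lower bounds in Theorem 2 use only ridge functions. So arbitrary convex losses are no harder to balance in value than losses that each depend on one linear form.

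## IV. Applications

### A. Convergence under an Arbitrary Activation Order

Let $\mathcal W\subseteq B$ be nonempty, closed and convex. Suppose that the local steps are projected onto $\mathcal W$ and use unbiased stochastic subgradients with second moment at most $G^2$.

**Theorem 3.** Run FedCluster from $W_0\in\mathcal W$ for $MT$ cycles with step size $\eta=2R/(GE\sqrt{MT})$. The active cluster of each cycle may be any function of the past. Then the average $\overline W$ of the server models $W_0,\dots,W_{MT-1}$ satisfies

$$\mathbb Ef(\overline W)-\min_{\mathcal W}f\le\frac{2GR}{\sqrt{MT}}+\Gamma .$$

With the clustering of Theorem 2 and $d\ge4$, the error is $\lesssim GR/\sqrt{MT}$ for up to $m^{1+3/d}$ cycles. The same bound for a random clustering covers only $O(m)$ cycles in the worst case. The guarantee needs no reshuffling and survives the dropout of whole clusters. One clustering serves every constraint set $\mathcal W$.

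### B. Sparsification of Convex Sums

When devices may be reweighted, the restriction on the dimension disappears.

**Theorem 4.**

(a) Let $d\ge1$ and $m\ge m_0(d)$. Every convex combination of finitely many convex $G$-Lipschitz functions on $\mathbb R^d$ can be approximated by a convex combination of at most $m$ of them, with uniform error $\lesssim GR\,m^{-1/2-3/(2d)}$ on $B$.

(b) Let $D\ge2$ and $0<\varepsilon<1$. Let $\|\cdot\|_*=\sum_i\|\cdot\|_i$ be a norm on $\mathbb R^D$, written as a finite sum of seminorms. There are weights $\omega_i\ge0$, at most $O_D(\varepsilon^{-2(D-1)/(D+2)})$ of them nonzero, such that

$$(1-\varepsilon)\|w\|_*\le\sum_i\omega_i\|w\|_i\le(1+\varepsilon)\|w\|_*\quad\text{for all }w.$$

Through support functions, (b) sparsifies any Minkowski sum of symmetric compact convex sets. Its exponent cannot be improved, because approximating the Euclidean ball by a sum of segments requires $\Omega_D(\varepsilon^{-2(D-1)/(D+2)})$ of them [17].

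## V. Conclusion

For convex losses in fixed dimension, a carefully chosen clustering can be polynomially more homogeneous than a random one, and we have found the sharp exponents. For gradients the gain ends at $\kappa\asymp m^{2/(d-1)}$. For loss values it persists without smoothness.

These gains are a low-dimensional phenomenon, as the exponents and Proposition 1 show. We have not optimized the dependence on $d$ or the cost of finding the clustering. In the third regime, the averaged measure $H^*_{\rm cluster}$ is determined only up to a factor $\min\{M,h(m)\}$. We do not claim that the bound of Theorem 3 is optimal for a single fixed objective.

## Appendix A. Supporting Lemmas

Replacing $f_k(w)$ by $f_k(Rw)/(GR)$, we may take $G=R=1$ and $L=\kappa$. We call a convex, $1$-Lipschitz, $\kappa$-smooth function *admissible*.

We use the following theorem of Lovett and Meka [10]. Let $V\subset\mathbb R^N$ be finite, and let the thresholds $c_v\ge0$ satisfy $\sum_{v\in V}e^{-c_v^2/16}\le N/16$. Then for every $x\in[0,1]^N$ there is $x'\in[0,1]^N$, with at least $N/2$ coordinates in $\{0,1\}$, such that $|\langle v,x'-x\rangle|\le c_v\|v\|$ for all $v\in V$.

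Their statement has coordinates within an arbitrary $\delta>0$ of $\{0,1\}$. Compactness gives $\delta=0$ and also allows countable $V$. We call any $x'\in[0,1]^N$ with at least $N/2$ coordinates in $\{0,1\}$ a *half-rounding*.

**Lemma 1.** Let $A\ge1$, and let $V_0,V_1,\dots\subset\mathbb R^N$ satisfy $|V_0|\le N/32$. For $j\ge1$, suppose that $|V_j|\le AN2^{(d+1)j}$ and that $\|v\|\le\delta2^{-j}$ on $V_j$. Then for every $x\in[0,1]^N$ there is a half-rounding $x'$ such that $y=x'-x$ is orthogonal to $V_0$ and

$$\sum_{j\ge1}\max_{v\in V_j}|\langle v,y\rangle|\lesssim\delta\sqrt{\log(2A)} .$$

*Proof.* Take $c_v=0$ on $V_0$ and $c_v^2=16\log(32A2^{(d+2)j})$ on $V_j$. The threshold sum is at most $N/32+\sum_{j\ge1}2^{-j}N/32=N/16$. Now sum the bounds $c_v\delta2^{-j}$ over $j$. ∎

In Lemmas 2–4, $f_1,\dots,f_N$ are any admissible functions and $F$ is their average.

For $z\in\mathbb R^d$, let $w_z$ minimize $F(w)+\frac12\|w-z\|^2$. Then $z-w_z\in\partial F(w_z)$, so we can fix subgradients $g_{i,z}\in\partial f_i(w_z)$ whose average is $z-w_z$. Define the vector of tangent planes

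$$\mathbf T_z(w)=\big(f_i(w_z)+\langle g_{i,z},w-w_z\rangle\big)_{i\le N},$$

and let $\mathbf f(w)=(f_i(w))_{i\le N}$. As $w$ varies, $\mathbf T_z(w)$ stays in a subspace $U_z\subset\mathbb R^N$ of dimension at most $d+1$.

**Lemma 2.** Let $w\in B$ and $g\in\partial F(w)$. If $\|z-(w+g)\|\le r$, then

$$\|\mathbf f(w)-\mathbf T_z(w)\|^2\le Nr^2\min\{2r,\kappa r^2\}.$$

*Proof.* Put $u=w-w_z$ and $v=g-(z-w_z)$. Then $\|u+v\|\le r$, and $\langle u,v\rangle\ge0$ by monotonicity of $\partial F$. Hence $\|u\|\le r$ and $\langle u,v\rangle\le r^2$.

Each entry of $\mathbf f(w)-\mathbf T_z(w)$ is nonnegative by convexity. It is at most $\min\{2r,\kappa r^2\}$ by the Lipschitz and smoothness bounds. The average of the entries is

$$F(w)-F(w_z)-\langle z-w_z,u\rangle\le\langle v,u\rangle\le r^2 .$$

The sum of squares of nonnegative numbers is at most their maximum times their sum. ∎

For $\kappa<\infty$, define a pseudometric by

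$$\rho(w,w')^2=\frac1N\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2 .$$

**Lemma 3.** A subset of $B$ whose pairwise $\rho$-distances exceed $a$ has at most

$$1+C_d\min\{\kappa^{d/2}a^{-d},\ \kappa^{(d-1)/2}a^{-d-1}\}$$

points.

*Proof.* Since $\rho\le2$, we may assume $a\le2$. Let $\alpha=a^2/(32d)$ and $\varphi=F+\frac12\|\cdot\|^2$. The map $\nabla\varphi$ is a bijection of $\mathbb R^d$, and the conjugate $\varphi^*$ is $1$-smooth.

Fix $w\in B$ and let $z=\nabla\varphi(w)\in2B$. For $z'=\nabla\varphi(w')$, put

$$\Delta(z')=\varphi(w)-\varphi(w')-\langle z',w-w'\rangle=\varphi(w)+\varphi^*(z')-\langle z',w\rangle .$$

The second expression shows that $\Delta$ is convex and that $\Delta(z')\le\frac12\|z'-z\|^2$.

*A large sublevel set.* Let $s>0$ be the least radius with $\max_{\|v\|\le s}\|\nabla\varphi(w+v)-z\|=\alpha$. Let $z''=\nabla\varphi(w+v)$ attain the maximum. Then $\Delta(z'')\le\langle z''-z,v\rangle\le\alpha s$.

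Let $\Omega_w$ be the convex hull of $z''$ and the ball of radius $\sqrt{\alpha/\kappa}$ about $z$. It lies in $3B$. It contains that ball and a cone of height $\alpha$ over an equatorial disc, so

$$\operatorname{vol}\Omega_w\gtrsim(\alpha/\kappa)^{(d-1)/2}\max\{\sqrt{\alpha/\kappa},\ \alpha\}.\tag{2}$$

By convexity, $\Delta\le\alpha\max\{s,1/\kappa\}$ on $\Omega_w$.

*Its points are close to $w$.* Let $z'=\nabla\varphi(w')\in\Omega_w$, and define

$$D_i(u)=f_i(u)-f_i(w')-\langle\nabla f_i(w'),u-w'\rangle\ge0 .$$

Then $\nabla D_i(w)=\nabla f_i(w)-\nabla f_i(w')$ and $N^{-1}\sum_iD_i(w)\le\Delta(z')$.

Suppose first that $s\le1/\kappa$. A nonnegative $\kappa$-smooth function satisfies $\|\nabla D_i\|^2\le2\kappa D_i$. Therefore $\rho(w,w')^2\le2\alpha$.

Suppose next that $s>1/\kappa$. For each coordinate vector $e$, convexity and nonnegativity give

$$s\,|\partial_eD_i(w)|\le D_i(w+se)+D_i(w-se).$$

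The average of the right side over $i$ is at most

$$2\Delta(z')+\big[\varphi(w+se)+\varphi(w-se)-2\varphi(w)\big]\le2\alpha s+2\alpha s,$$

where the bracket is bounded using the definition of $s$. Since $|\partial_eD_i|\le2$, summing over $e$ gives $\rho(w,w')^2\le8d\alpha$.

In both cases $\rho(w,w')\le a/2$. The sets $\Omega_w$ of points at pairwise distances greater than $a$ are therefore disjoint. Comparing (2) with the volume of $3B$ proves the lemma. ∎

**Lemma 4.** Let $N\ge N_0(d)$, $x\in[0,1]^N$ and $v_*\in\mathbb R^N$. Each of the following bounds is achieved by some half-rounding $x'$ for which $y=x'-x$ is orthogonal to $v_*$:

$$\text{(a)}\quad\sup_B\Big|\sum_iy_if_i\Big|\lesssim\min\big\{N^{\frac12-\frac3{2d}},\ \sqrt\kappa\,N^{\frac12-\frac2d}\big\};$$

$$\text{(b)}\quad\sup_B\Big\|\sum_iy_i\nabla f_i\Big\|\lesssim\sqrt{Nh(N)}\qquad(\kappa<\infty).$$

*Proof.* (a) Let $r_j=C_1N^{-1/d}2^{-j}$, and let $Z_j$ be a maximal $r_j$-separated subset of $2B$. Let $V_0$ consist of $v_*$ and a basis of each $U_z$ with $z\in Z_0$. Choosing $C_1$ and then $N_0$ large gives $|V_0|\le N/32$.

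Let $\delta_j=\sqrt{Nr_j^2\min\{2r_j,\kappa r_j^2\}}$, so that $\delta_j\le2^{-j}\delta_0$. For every pair $(z,z')\in Z_j\times Z_{j-1}$ with $\|z-z'\|\le3r_j$, put into $V_j$ an orthogonal basis of $U_z+U_{z'}$ whose vectors have length $2\delta_{j-1}$. There are $\lesssim N2^{dj}$ such pairs, so Lemma 1 applies with $A\lesssim1$ and $\delta=4\delta_0$.

Given $w\in B$, choose $g\in\partial F(w)$ and points $z_j\in Z_j$ within $r_j$ of $w+g$. By Lemma 2,

$$\mathbf f(w)=\mathbf T_{z_0}(w)+\sum_{j\ge1}\big(\mathbf T_{z_j}(w)-\mathbf T_{z_{j-1}}(w)\big).$$

The first term is orthogonal to $y$. The $j$-th difference lies in $U_{z_j}+U_{z_{j-1}}$ and has length at most $2\delta_{j-1}$. Its inner product with $y$ is thus at most $\sqrt{2d+2}\,\max_{v\in V_j}|\langle v,y\rangle|$ in absolute value. Hence $|\langle\mathbf f(w),y\rangle|\lesssim\delta_0$, which is (a).

(b) Let $a_j=2^{-j}a_0$, and let $Y_j\subset B$ be a maximal set with pairwise $\rho$-distances greater than $a_j$. Give each $w\in Y_j$ a parent $w'\in Y_{j-1}$ within distance $a_{j-1}$.

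Let $V_0$ consist of $v_*$ and the vectors $(\partial_ef_i(w))_i$, for $w\in Y_0$ and coordinate directions $e$. For $j\ge1$, let $V_j$ consist of the vectors $(\partial_ef_i(w)-\partial_ef_i(w'))_i$ with $w\in Y_j$. These have length at most $2\sqrt N a_j$. Approximating a point of $B$ by a point of $Y_J$, following parents, and letting $J\to\infty$ gives

$$\sup_B\Big\|\sum_iy_i\nabla f_i\Big\|\le\sqrt d\,\sum_{j\ge1}\max_{v\in V_j}|\langle v,y\rangle|\qquad\text{for }y\perp V_0 .$$

If $h(N)$ equals one of the first two terms of (1), take $a_0^2=C_1h(N)$. Lemma 3 gives $|Y_j|\le1+C_dC_1^{-d/2}N2^{(d+1)j}$. For large $C_1$ and $N_0$, Lemma 1 then applies with $A\lesssim1$.

Otherwise take $a_0=2$. Then $Y_0$ is a single point, and Lemma 1 applies with $A\lesssim1+\kappa^{(d-1)/2}/N$. Both choices give (b). ∎

The last lemma is used for the lower bounds. Let $d\ge3$, let $\lambda\ge1$ be an integer, and write the points of $Q=[-d,1]\times[0,1]^{d-1}$ as $(t,y)$. For $\xi\in\{1,\dots,\lambda\}^{d-1}$ and $q\in\{0,\dots,\lambda-1\}$, put

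$$u_{\xi q}(t,y)=t+\frac{\langle\xi,y\rangle-q}{\lambda}.$$

Given $0<\tau_\xi\le1/(4\lambda)$, let $\psi_\xi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $\psi_\xi''=\tau_\xi^{-1}\mathbf 1_{[0,\tau_\xi]}$.

**Lemma 5.** If $g=\text{const}+\sum_{\xi,q}c_{\xi q}\,\psi_\xi\circ u_{\xi q}$ with real coefficients, then

$$\int_Q(\partial_tg)^2\gtrsim\frac{\|c\|^2}{\lambda},\qquad\int_Qg^2\gtrsim\frac{\|c\|^2}{\lambda^3}.$$

*Proof.* Every $u_{\xi q}$ is negative at $t=-d$ and exceeds $\tau_\xi$ at $t=1$. So for each integer $j\in[\lambda,2\lambda)$,

$$\int_{-d}^1\partial_t^2g\;e^{-2\pi ijt}\,dt=\sum_\xi\mu_\xi(j)\,\hat c_\xi(j)\,e^{2\pi ij\langle\xi,y\rangle/\lambda}.\tag{3}$$

Here $\hat c_\xi(j)=\sum_qc_{\xi q}e^{-2\pi ijq/\lambda}$ and $\mu_\xi(j)=\int\psi_\xi''(u)e^{-2\pi iju}du$. Since $j\tau_\xi\le1/2$, we have $|\mu_\xi(j)|\ge2/\pi$.

For $p\in\{1,2\}$, let $I_j(y)=\int_{-d}^1\partial_t^{2-p}g\;e^{-2\pi ijt}dt$. Integrating by parts $p$ times shows that the left side of (3) is $(2\pi ij)^pI_j(y)$ plus an affine function of $y$.

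The cube $[0,\lambda/j]^{d-1}$ has volume at least $2^{1-d}$, and the exponentials in (3) are mutually orthogonal on it. They are also orthogonal to all affine functions, because $\xi$ has at least two nonzero coordinates. Hence

$$\int_{[0,1]^{d-1}}|I_j(y)|^2dy\gtrsim\lambda^{-2p}\sum_\xi|\hat c_\xi(j)|^2 .$$

Sum over $j$. On the right, $\sum_j|\hat c_\xi(j)|^2=\lambda\sum_qc_{\xi q}^2$. On the left, Bessel's inequality in $t$ bounds the sum by $(d+1)\int_Q(\partial_t^{2-p}g)^2$. ∎

## Appendix B. Proof of Theorems 1 and 2 and Proposition 1

### Upper bounds

For Theorem 1, let $[g]=\sup_B\|\nabla g\|$ and $\Phi(N)=\sqrt{Nh(N)}$. For Theorem 2, let $[g]=\sup_Bg-\inf_Bg$. In that case take $\Phi(N)=N^{1/2-3/(2d)}$ for the first claim and $\Phi(N)=\sqrt\kappa N^{1/2-2/d}$ for the second.

In the stated dimensions, each choice satisfies $[f_k]\le2$, $\Phi(1)\ge1$ and

$$(N/N')^{1/10}\lesssim\frac{\Phi(N)}{\Phi(N')}\le(N/N')^{1/2}\qquad(1\le N'\le N).\tag{4}$$

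For $\Phi=\sqrt{Nh(N)}$, this follows from $h(N)\le h(N')\lesssim(N/N')^{2/3}h(N)$, which holds for each term of (1).

Consider one split of Algorithm 1, on a set $A$ of size $N$. Apply Lemma 4 to the devices whose labels are still fractional, with $v_*$ the all-ones vector. After $i$ applications, at most $2^{-i}N$ labels are fractional. By (4), the errors in the seminorm $[\cdot]$ add up to $\lesssim\Phi(N)$.

Fewer than $N_0$ fractional labels remain at the end. Their sum is an integer, so they can be rounded with the sum preserved, at a cost of at most $2N_0\lesssim\Phi(N)$.

Each resulting class $A'$ has size divisible by $m$ and between $N/3$ and $2N/3$. The total rounding error is the function $\pm|A'|(f_{A'}-f_A)$. Hence $[f_{A'}-f_A]\lesssim\Phi(N)/N$.

The sizes of the ancestors of a final cluster $S$ grow geometrically. The right inequality in (4) therefore gives

$$[f_S-f]\lesssim\Phi(m)/m .$$

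Together with $H_{\max}\le4$, this proves all the upper bounds.

### Lower bounds

*Reduction.* Given admissible functions $\phi_1,\dots,\phi_{2m}$, assign $m$ of them to $\lfloor M/2\rfloor$ devices each and the others to $\lceil M/2\rceil$ devices each. Every function then has population frequency at least $1/(3m)$. Every cluster $S$ misses at least $m$ of the functions. Thus

$$f_S-f=\sum_ic_i\phi_i,\qquad\sum_ic_i=0,\qquad\#\{i:c_i\le-\tfrac1{3m}\}\ge m.\tag{5}$$

In particular, $\|c\|^2\ge1/(9m)$. For a probability measure $\nu$ on $B$, this gives two criteria that apply to every clustering:

- If $\int\|\sum_ic_i\nabla\phi_i\|^2d\nu\ge\beta\|c\|^2$ for all $c$, then $H_{\rm cluster}\ge\beta/(9m)$.
- If $\operatorname{Var}_\nu(\sum_ic_i\phi_i)\ge\beta'\|c\|^2$ for all $c$, then $\Gamma^2\ge\beta'/(9m)$.

When a construction has more than $2m$ functions, we keep any $2m$ of them.

If $b+1$ is a power of two, let $\mathsf A$ be the $b\times b$ zero-one matrix of inner products modulo $2$ between nonzero binary vectors. With $J$ the all-ones matrix, $\mathsf A\mathsf A^\top=\frac{b+1}4(I+J)$. Therefore

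$$\|\mathsf A^\top c\|^2\ge\tfrac b4\|c\|^2.\tag{6}$$

*First regime: $1\le\kappa\le m^{1/d}$.* Choose such a $b$ with $b\asymp m^{1/d}/\kappa$. Let $\lambda\asymp m^{1/d}$ be the least multiple of $b$ with $\lambda^d\ge2m$, and take $\tau_\xi=1/(4\lambda)$.

Divide the offsets $q$ into blocks of size $b$. For every $\xi$, every block $\{q_1,\dots,q_b\}$ and every row $p$ of $\mathsf A$, define

$$\phi(w)=\frac{c_0}b\sum_{l=1}^b\mathsf A_{pl}\,\psi_\xi\big(u_{\xi q_l}(2d\,w)\big).$$

These $\lambda^d$ functions are convex, with Lipschitz constant $\lesssim c_0$. The summands have curvature in disjoint slabs, so the smoothness constant is $\lesssim c_0\lambda/b\lesssim c_0\kappa$. The functions are admissible for a small $c_0=c_0(d)$.

Let $\nu$ be uniform on $Q/(2d)\subset B$. Lemma 5 and (6) give

$$\beta\gtrsim\frac1{b\lambda}\asymp\kappa m^{-2/d},\qquad\beta'\gtrsim\frac1{b\lambda^3}\asymp\kappa m^{-4/d}.$$

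The admissible class grows with $\kappa$. So this proves both lower bounds of Theorem 2. It also proves the lower bounds of Theorem 1 for $\kappa\le C_2m^{1/d}$, for any constant $C_2=C_2(d)$.

*Gluing caps.* Let $\chi_1,\dots,\chi_b$ be affine functions with $0<\|\nabla\chi_l\|\le1$, and let $\sigma\in\{0,1\}^b$. The Moreau envelope

$$\phi(w)=\min_u\Big\{\max_l\sigma_l\,\chi_l(u)_++\frac\kappa2\|u-w\|^2\Big\}\tag{7}$$

is admissible, and its minimizer lies within $1/\kappa$ of $w$.

Suppose that all $\chi_{l'}$ with $l'\ne l$ are nonpositive within distance $1/\kappa$ of $w$. Then the minimizer is the same as for the single term $\sigma_l(\chi_l)_+$. With $\operatorname{clip}$ denoting projection onto $[0,1]$, it follows that

$$\nabla\phi(w)=\sigma_l\,\operatorname{clip}\Big(\frac{\kappa\chi_l(w)}{\|\nabla\chi_l\|^2}\Big)\nabla\chi_l .\tag{8}$$

We also use the standard fact that, for $0<\delta\le1$, the unit sphere contains at least $\delta^{1-d}$ points at mutual distance at least $\delta$.

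*Second regime: $\kappa\ge C_2m^{1/d}$.* The constants $C_0,C_1,C_2$ depend only on $d$ and are chosen large in that order. Put

$$\lambda=\big\lceil C_1(m^2/\kappa^{d-1})^{1/(d+1)}\big\rceil,\qquad s=\sqrt{8\lambda/\kappa}.$$

A large $C_2$ makes $s$ as small as needed. Choose $b\gtrsim(C_0s)^{1-d}$ unit vectors $\theta_l$ at mutual distance at least $C_0s$, with $b+1$ a power of two.

Complete each $\theta_l$ to an orthonormal basis by vectors $\theta_{l,1},\dots,\theta_{l,d-1}$. Define local coordinates $x_l(w)=(t,y)$ by

$$t=\frac{\langle\theta_l,w\rangle-1/2}{s^2},\qquad y_a=\frac{\langle\theta_{l,a},w\rangle}s .$$

The box $Q_l=x_l^{-1}(Q)$ lies in $B$.

For every triple $(p,\xi,q)$, let $\phi_{p\xi q}$ be the function (7) with

$$\sigma_l=\mathsf A_{pl},\qquad\chi_l=\frac{s^2}2\,u_{\xi q}\circ x_l .$$

Here $\|\nabla\chi_l\|^2=\frac14(1+s^2\|\xi\|^2/\lambda^2)\le1$. The number of functions is $b\lambda^d\gtrsim\kappa^{(d-1)/2}\lambda^{(d+1)/2}$, which is at least $2m$ for large $C_1$.

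We check the hypothesis of (8) on $Q_l$. A point within $1/\kappa\le s^2$ of $Q_l$ has the form $u=\theta_l/2+v$, with $\|v\|\lesssim s$ and $|\langle v,\theta_l\rangle|\lesssim s^2$. For $l'\ne l$ and $\delta=\|\theta_l-\theta_{l'}\|$,

$$2\chi_{l'}(u)\le\langle\theta_{l'},u\rangle-\tfrac12+s\sqrt d\,\|u-\tfrac12\theta_{l'}\|\le-\tfrac14\delta^2+O_d(s\delta+s^2).$$

This is negative for large $C_0$. So on $Q_l$, equation (8) gives

$$\langle\theta_l,\nabla\phi_{p\xi q}\rangle=\tfrac12\mathsf A_{pl}\,\psi_\xi'(u_{\xi q}\circ x_l),\qquad\text{where }\ \tau_\xi=\frac{\|\nabla\chi_l\|^2}{4\lambda}.$$

Let $\nu$ be the average of the uniform measures on the boxes $Q_l$. Lemma 5 in each box, followed by (6), yields

$$\int\Big\|\sum c_{p\xi q}\nabla\phi_{p\xi q}\Big\|^2d\nu\gtrsim\frac1{b\lambda}\sum_{l,\xi,q}\Big(\sum_p\mathsf A_{pl}c_{p\xi q}\Big)^2\ge\frac{\|c\|^2}{4\lambda}.$$

Thus $\beta\gtrsim\min\{1,(\kappa^{d-1}/m^2)^{1/(d+1)}\}$. With the first regime, this proves $H^*_{\rm cluster}\gtrsim\min\{1,h(m)\}/m$ for all $\kappa\ge1$.

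*Third regime and Proposition 1.* Take $\lceil b\rceil$ unit vectors $\theta_l$ at mutual distance at least $2/\sqrt\kappa$, where now $b=(\kappa/4)^{(d-1)/2}$. Set

$$\chi_l(w)=\langle\theta_l,w\rangle-1+1/\kappa .$$

Since $\langle\theta_l,\theta_{l'}\rangle\le1-2/\kappa$, the hypothesis of (8) holds at $\theta_l$. Hence $\nabla\phi(\theta_l)=\sigma_l\theta_l$.

Build $\phi_1,\dots,\phi_{2m}$ from (7) with bits $\sigma_{il}=(1+\epsilon_{il})/2$, where the $\epsilon_{il}$ are independent random signs. A cluster with coefficient vector $c$ as in (5) has gradient error $\frac12|\sum_ic_i\epsilon_{il}|$ at $\theta_l$.

The contraction principle [25, Theorem 4.4] states that decreasing the absolute values of the coefficients of a random signed sum at most doubles its tail probabilities. Together with (5) and the standard lower bound on binomial tails, it gives, for $1\le\gamma\le m$,

$$\Pr\Big(\Big|\sum_ic_i\epsilon_{il}\Big|\ge\tfrac13\sqrt{\gamma/m}\Big)\ge\tfrac12\Pr\Big(\Big|\sum_{i\le m}\epsilon_{il}\Big|\ge\sqrt{m\gamma}\Big)\ge e^{-C'\gamma},$$

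where $C'$ is absolute.

There are at most $\binom{3m}m\le8^m$ possible vectors $c$. The probability that one of them avoids this event at every $l$ is at most $8^m\exp(-be^{-C'\gamma})$. Take $\gamma=\min\{m,\log(b/m)/(2C')\}$. If $b/m$ exceeds a large absolute constant, then $\gamma\ge1$ and this probability is less than one. For some choice of the bits, every cluster therefore has squared gradient error at least $\gamma/(36m)$ at some point. This is the first claim of Proposition 1.

That claim gives the lower bound on $H^*_{\max}$ in Theorem 1 when $\kappa^{(d-1)/2}/m$ exceeds a large constant depending on $d$. Otherwise $h(m)\lesssim1$, and the bound follows from the one for $H^*_{\rm cluster}$.

Finally, suppose $b\ge2^n$. Assign one $\theta_l$ to each subset of the devices, and let a device have $\sigma_l=1$ exactly when it belongs to that subset. Given a clustering, evaluate the gradients at the point assigned to the union of $\lfloor M/2\rfloor$ clusters. With $\pi=\lfloor M/2\rfloor/M\in[1/3,1/2]$, this gives $H_{\rm cluster}\ge\pi(1-\pi)\ge2/9$. ∎

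## Appendix C. Proof of Theorems 3 and 4

*Proof of Theorem 3.* Let $w^*$ minimize $f$ on $\mathcal W$. Condition on a cycle that starts at $W$ with cluster $S$. The local iterates $w_t$ of device $k$ satisfy

$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\eta\,\mathbb E[f_k(w_t)-f_k(w^*)]+\eta^2G^2 .$$

They also satisfy $\mathbb Ef_k(w_t)\ge f_k(W)-t\eta G^2$. Sum over $t<E$, average over $k\in S$, and apply Jensen's inequality and the definition of $\Gamma$. The next server model $W^+$ then obeys

$$\mathbb E\|W^+-w^*\|^2\le\|W-w^*\|^2-2\eta E\,[f(W)-f(w^*)-\Gamma]+\eta^2E^2G^2 .$$

Summing over the cycles and using convexity bounds the error by

$$\frac{2R^2}{\eta EMT}+\frac{\eta EG^2}2+\Gamma .$$

Substituting $\eta$ gives the claim. ∎

*Proof of Theorem 4.* (a) Take $G=R=1$ and $m_0=2N_0$. We use the weight-halving scheme familiar from [15], [16].

Suppose the current combination $\sum_ip_if_i$ has $N>m$ positive weights. The $\lceil N/2\rceil$ smallest weights are at most $2/N$, so the corresponding functions $(Np_i/2)f_i$ are convex and $1$-Lipschitz. Apply Lemma 4(a) to them with $x=(\frac12,\dots,\frac12)$ and $v_*=(p_i)$.

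At least $N/4$ entries of $2y$ equal $\pm1$. After replacing $y$ by $-y$ if necessary, at least $N/8$ of them equal $-1$. Replace each of the selected weights $p_i$ by $p_i(1+2y_i)$. The result is a convex combination of at most $7N/8$ functions, and it differs from the previous one by $\lesssim N^{-1/2-3/(2d)}$ on $B$.

Repeat until at most $m$ weights remain. The errors are dominated by a geometric series with sum $\lesssim m^{-1/2-3/(2d)}$.

(b) Discard the zero seminorms. By John's theorem, after a linear change of variable we have $\|w\|\le\|w\|_*\le\sqrt D\|w\|$.

Let $G_i=\sum_{a=1}^D\|e_a\|_i$. This is a Lipschitz constant for $\|\cdot\|_i$, and $\sum_iG_i\le D^{3/2}$. Thus $\|\cdot\|_*$ is $\sum_iG_i$ times a convex combination of the $1$-Lipschitz seminorms $\|\cdot\|_i/G_i$.

By homogeneity and symmetry, it suffices to approximate on the $D$ faces $\{w_a=1,\ \|w\|_\infty\le1\}$, where $\|w\|_*\ge1$. On the hyperplane of each face, the seminorms are convex Lipschitz functions of $d=D-1$ variables, and the face lies in a ball of radius $\sqrt d$.

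Lemma 4(a) holds for these $D$ families simultaneously. Indeed, take the union of their sets $V_j$, and enlarge $C_1$ and $N_0$ so that $|V_0|\le N/32$ still holds. The proof of (a) then gives relative error $O_D(m^{-(D+2)/(2(D-1))})$ with $m$ terms. Solving for $m$ proves (b). ∎
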